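# Convergence of Temporal-Difference Learning by Expanding a Square

Claude

*Autonomous unpublished manuscript*

**Keywords:** Temporal differences, prediction, absorbing Markov chains, convergence in the mean

**Abstract.** This article gives a short proof of Sutton's theorem that the predictions of linear TD(0) converge in expected value to the ideal predictions on an absorbing Markov chain. The usual proofs first average over sequences and then study the resulting matrix. We work within a single sequence, where the required positivity comes from expanding the square of a sum. The Cauchy–Schwarz inequality does the rest. The proof needs no transition matrix, visit frequencies, eigenvalues, or compactness argument. It also gives an explicit range of learning rates, $\alpha<1/L$, where $L$ is the expected sum of the squared lengths of a sequence's observation vectors. For TD($\lambda$) the same argument gives $\alpha<(1+\lambda)/L$, and this constant cannot be improved.

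## 1. Introduction

Our subject is why a learner that corrects each of its guesses toward its next guess ends up with the right answers. A traveler who revises her estimated arrival time at every station can use each revision to improve the estimate she made one station earlier. Any one correction may do harm, because the later estimate may be the worse of the two. Only the end of the journey supplies a fact.

Sutton (1988) gave the first convergence proof for such *temporal-difference (TD)* methods. His main result (his Theorem 2) says that linear TD(0), with a small enough learning rate, converges in the mean to the correct predictions. His proof expresses the mean update through the transition matrix and the expected numbers of visits to states. It then establishes positive definiteness by diagonal dominance and locates the complex eigenvalues of a nonsymmetric matrix product. Later analyses replace parts of this argument by contraction properties or Dirichlet forms, but they too rely on a balance equation for the frequencies of states.

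Here we prove the full theorem from one observation. Along any sequence, the error in a prediction is the sum $\delta_t+\cdots+\delta_m$ of the successive differences of the errors from then on, and any real numbers satisfy

$$2\sum_{t=1}^m\delta_t(\delta_t+\cdots+\delta_m)=\sum_{t=1}^m\delta_t^2+\Big(\sum_{t=1}^m\delta_t\Big)^2. \tag{1}$$

Indeed, each side contains every product $\delta_t\delta_k$ with $t\le k$ exactly twice. Writing an error as a sum of temporal differences is Sutton's device (1988, Section 2.2), although he used it to derive TD(1) and not to prove convergence. Measuring progress by squared distance in weight space is also standard.

Section 2 fixes the setting, and Section 3 illustrates the idea. Section 4 contains the proof, together with a proof of Sutton's optimality theorem. Section 5 gives two extensions, and Section 6 compares the argument with earlier ones.

## 2. The prediction problem

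We use Sutton's setting. A finite Markov chain has nonterminal states $N$, terminal states $T$, and transition probabilities $p_{ij}$. It is *absorbing*, meaning that $T$ can be reached from every state. Started from a distribution $\mu$ on $N$, it visits nonterminal states $q_1,\ldots,q_m$ and stops at $q_{m+1}\in T$. If it stops at $j$, an outcome $z$ is drawn from a distribution that depends only on $j$ and has finite mean $\bar z_j$. As in Sutton's proof, states that are visited with probability zero are discarded.

Each $i\in N$ has an observation vector $\mathbf x_i$, and the learner sees $x_1,\ldots,x_m,z$, where $x_t=\mathbf x_{q_t}$. With weight vector $w$, its predictions are $P_t=w^Tx_t$ for $t\le m$, and we put $P_{m+1}=z$. At the end of the sequence, *linear TD(0)* makes the update

$$w\leftarrow w+\alpha\sum_{t=1}^m(P_{t+1}-P_t)\,x_t. \tag{2}$$

Sequences are generated independently, and $w_n$ is the weight vector after $n$ of them.

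The *ideal prediction* $v_i=E\{z\mid i\}$ is the mean outcome of the chain started at $i$. Conditioning on the first transition gives

$$v_i=\sum_{j\in N}p_{ij}v_j+\sum_{j\in T}p_{ij}\bar z_j. \tag{3}$$

From every state, the chance of stopping within $|N|$ steps is at least some fixed positive number, so $m$ has a geometrically decaying tail. In particular,

$$L=E\Big\{\sum_{t=1}^m\|x_t\|^2\Big\}$$

is finite, where $\|\cdot\|$ is Euclidean length. The lengths of the terms in (2) add up to at most a constant times $m\|w\|+|z|$. Hence every $w_n$ has a finite mean, and sums and expectations may be exchanged below.

## 3. A random-walk example

Consider the walk $DCDEFG$ in Sutton's bounded random walk, where $G$ is terminal and the observation vectors are unit basis vectors. Suppose the predictions at the five nonterminal steps exceed their ideal values by $1,3,1,2,1$. Appending a final $0$ and subtracting each error's successor from it gives $\delta=(-2,2,-1,1,1)$.

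Apart from a noise term that does not depend on the weights, step $t$ lowers its prediction by $\alpha\delta_t$. The step is in the right direction when $\delta_t$ has the same sign as the error. The five products of $\delta_t$ with the error are $-2,6,-1,2,1$, so two steps go the wrong way. Their total is nevertheless positive, and (1) says that it must be: it equals $\frac12(11+1)=6$. This calculation makes no reference to how the walk was generated.

## 4. Theory

### 4.1 Convergence of linear TD(0)

The following is Sutton's Theorem 2, with the value $1/L$ for his $\epsilon$.

**Theorem 1** *Let the absorbing chain, the starting distribution, and the finite-mean outcome distributions be arbitrary, and let $\{\mathbf x_i\mid i\in N\}$ be linearly independent. If $0<\alpha<1/L$, then, from any initial weight vector, linear TD(0) satisfies $\lim_{n\to\infty}E\{\mathbf x_i^Tw_n\}=v_i$ for every $i\in N$.*

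PROOF: By linear independence, there is a $w^*$ with $\mathbf x_i^Tw^*=v_i$ for all $i\in N$. When $w=w^*$, equation (3) says that $P_{t+1}-P_t$ has mean zero given any nonterminal history $q_1,\ldots,q_t$. Thus the expected increment in (2) vanishes at $w^*$. The increment is affine in $w$, and each new sequence is independent of the current weights. Therefore the mean error $u_n=E\{w_n\}-w^*$ obeys

$$u_{n+1}=u_n-\alpha g_n,\qquad g_n=E\Big\{\sum_{t=1}^m\delta_tx_t\Big\}, \tag{4}$$

where $\delta_t=u_n^T(x_t-x_{t+1})$ and $x_{m+1}=0$. These differences telescope:

$$u_n^Tx_t=\delta_t+\cdots+\delta_m. \tag{5}$$

Let $S_n=E\{\sum_t\delta_t^2\}$. By (5) and (1),

$$2u_n^Tg_n=E\Big\{\sum_t\delta_t^2+\Big(\sum_t\delta_t\Big)^2\Big\}\ge S_n,$$

and by the Cauchy–Schwarz inequality, $\|g_n\|^2\le\big(E\{\sum_t|\delta_t|\,\|x_t\|\}\big)^2\le LS_n$. Hence

$$\|u_{n+1}\|^2=\|u_n\|^2-2\alpha u_n^Tg_n+\alpha^2\|g_n\|^2\le\|u_n\|^2-\alpha(1-\alpha L)S_n. \tag{6}$$

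These decrements add up to at most $\|u_0\|^2$, so $S_n\to0$.

Given $i\in N$, fix one state sequence that passes through $i$ and has probability $p>0$, and let $m$ be its length. Along that sequence, (5) gives

$$(u_n^T\mathbf x_i)^2\le m\sum_t\delta_t^2\le mS_n/p\longrightarrow0.$$

Since $u_n^T\mathbf x_i=E\{\mathbf x_i^Tw_n\}-v_i$, the theorem follows. ∎

### 4.2 Optimality under repeated presentations

The Markov property was not used after (4). The same argument therefore applies to a fixed training set, and it yields Sutton's Theorem 3.

Given finitely many observation-outcome sequences, let $N$ be the set of nonterminal states appearing in them. Give each sequence its own terminal state, carrying its observed outcome. Let $\hat p_{ij}$ be the fraction of visits to $i$ that are followed by $j$. This *maximum-likelihood chain* is absorbing, because every training sequence terminates. Its ideal predictions $\hat v_i$ are what Sutton calls the *optimal predictions*. Let $\hat L$ be the sum of $\|x_t\|^2$ over all steps of all the training sequences.

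**Theorem 2** *Suppose that $\{\mathbf x_i\mid i\in N\}$ is linearly independent and $0<\alpha<1/\hat L$. Let $w_n$ be the weight vector after $n$ presentations of the training set, where the increments in (2) are accumulated and applied at the end of each presentation. Then, from any initial weight vector, $\mathbf x_i^Tw_n\to\hat v_i$ for every $i\in N$.*

PROOF: Choose $w^*$ with $\mathbf x_i^Tw^*=\hat v_i$. By (3) for the maximum-likelihood chain, at $w^*$ the differences $P_{t+1}-P_t$ sum to zero over the visits to each state. Thus $u_n=w_n-w^*$ satisfies (4) with the expectation replaced by the sum over training sequences. The rest of the preceding proof applies with the same replacement, with $\hat L$ for $L$, and with $p=1$. ∎

## 5. Generalizations

Dayan (1992) extended Sutton's theorem to TD($\lambda$) and to linearly dependent observation vectors. Both extensions follow from the proof above, again with explicit learning rates.

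### 5.1 Linear TD($\lambda$)

For $0\le\lambda\le1$, linear TD($\lambda$) replaces the factor $x_t$ in (2) by $\sum_{k\le t}\lambda^{t-k}x_k$.

**Theorem 3** *Theorem 1 holds for linear TD($\lambda$) with the range of learning rates $0<\alpha<(1+\lambda)/L$.*

PROOF: The integrability bound of Section 2 acquires another factor of $m$. This is harmless, because $E\{m^2\}$ is finite and the conditional mean of $|z|$ given the states is bounded. The new factor in (2) is determined by $q_1,\ldots,q_t$, so the expected increment still vanishes at $w^*$. Collecting the coefficient of each $x_t$, we obtain $u_{n+1}=u_n-\alpha g_n$ with

$$g_n=E\Big\{\sum_tc_tx_t\Big\},\qquad c_t=\sum_{k=t}^m\lambda^{k-t}\delta_k.$$

Since $\delta_t=c_t-\lambda c_{t+1}$, where $c_{m+1}=0$, equation (5) becomes

$$u_n^Tx_t=c_t+(1-\lambda)(c_{t+1}+\cdots+c_m). \tag{7}$$

Expanding the square now gives

$$2\sum_tc_t\,u_n^Tx_t=(1+\lambda)\sum_tc_t^2+(1-\lambda)\Big(\sum_tc_t\Big)^2.$$

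With $S_n=E\{\sum_tc_t^2\}$, inequality (6) therefore holds with decrement $\alpha(1+\lambda-\alpha L)S_n$, and so $S_n\to0$. The coefficients in (7) lie in $[0,1]$, so $(u_n^Tx_t)^2\le m\sum_kc_k^2$, and the proof ends as before. ∎

At $\lambda=1$ this is the classical trace condition for the Widrow-Hoff rule (see Widrow & Stearns, 1985). A particular chain may tolerate larger learning rates, but Theorem A.1 in the Appendix shows that the constant $1+\lambda$ is the best possible for every $\lambda$.

### 5.2 Linearly dependent observation vectors

Linear independence served only to supply a $w^*$ at which the expected increment vanishes. Such a point exists for any observation vectors, which we assume are not all zero.

Let $V$ be their span, and write the expected increment as $\alpha(b-Aw)$. Both $b$ and the range of $A$ lie in $V$. For $0<\alpha<(1+\lambda)/L$, we showed without using independence that every solution of $u_{n+1}=u_n-\alpha Au_n$ has $u_n^T\mathbf x_i\to0$ for all $i$. If $u\in V$ and $Au=0$, then the constant sequence $u$ is a solution, so $u=0$. Hence $A$ maps $V$ bijectively to itself, and some $w^*\in V$ satisfies $Aw^*=b$.

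The expected predictions therefore converge to $\mathbf x_i^Tw^*$ for the same range of $\alpha$. In this case the limits need not be ideal.

## 6. Related research

### 6.1 Matrix proofs

Let $Q$ be the matrix of nonterminal transition probabilities, $D$ the diagonal matrix of expected visit counts $d_i$, and $X$ the matrix with columns $\mathbf x_i$. Sutton (1988) uses the balance equation $d^T=\mu^T+d^TQ$ and a diagonal-dominance criterion to show that $D(I-Q)$ is positive definite. He deduces that the eigenvalues of $X^TXD(I-Q)$ have positive real parts, and he defines $\epsilon$ in terms of them. Dayan (1992) extends this method, and Sutton and Barto (2018, Section 9.4) present it for discounted problems. Bertsekas and Tsitsiklis (1996) and Tsitsiklis and Van Roy (1997) obtain the positivity from norm inequalities weighted by state frequencies. They go on to prove convergence with probability one for decreasing learning rates, which we do not address.

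### 6.2 Descent proofs

The closest precedents are two. First, Bhandari, Russo, and Singal (2021) analyze the mean TD update by expanding the squared distance to the fixed point, as we do in (6). Their guaranteed progress is proportional to $1-\gamma$, where $\gamma$ is the discount rate, and so it vanishes for undiscounted problems such as Sutton's.

Second, Liu and Olshevsky (2021), building on Ollivier (2018), express the inner product of the error and the mean update exactly through a Dirichlet form, that is, a mean of squared differences across transitions. They work with the stationary distribution of an irreducible chain. Identity (1) is the counterpart of their identity for a single terminating sequence. Mustafin, Olshevsky, and Paschalidis (2024) also bound the size of the update by this quadratic form, which gives them a fixed learning rate for a variance-reduced TD method. Problem-independent learning rates for discounted TD appear earlier in Lakshminarayanan and Szepesvári (2018).

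The shortest proof of Theorem 1 that we can assemble from these sources has five steps:

1. Identify the mean update matrix as $XD(I-Q)X^T$.
2. Derive the balance equation for the visit counts.
3. Use it to write the quadratic form of $D(I-Q)$ as a sum of squares.
4. Use absorption to show that the form is strictly positive.
5. Restrict to the span of the observation vectors, and use the least eigenvalue of the form there to obtain a contraction for small $\alpha$.

Our proof omits the first two steps, and the third becomes (1). The fourth survives as the closing estimate along one sequence. The fifth is replaced by the Cauchy–Schwarz inequality. Our contribution is this shortening. We are also not aware of an earlier statement of the sharp bound $(1+\lambda)/L$ for absorbing chains.

Sharifnassab and Sutton (2026) recently gave another short descent proof, based on the absolute Bellman error. It concerns discounted tabular problems and does not cover the overlapping observation vectors allowed in Theorem 1.

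### 6.3 Analyses of individual sequences

The idea of analyzing TD methods sequence by sequence goes back at least to Schapire and Warmuth (1996); see also Li (2008). They too measure progress by squared distance in weight space. Their results are worst-case loss bounds for discounted prediction with updates after every step, rather than convergence theorems for (2).

## 7. Conclusion

The convergence of linear TD(0) in the mean rests on two separate facts. The Markov property makes the ideal predictions a fixed point of the mean update. Termination makes that fixed point attracting, because the errors along a complete sequence telescope and their products with the corrections add up to a sum of squares. Using the second fact before taking expectations removes the matrix theory from the proof.

## Appendix: Sharpness of the learning-rate bound

The following result is not used in any of the proofs above.

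**Theorem A.1** *For every $\lambda\in[0,1]$ and $\kappa>1$, there are an absorbing chain, linearly independent observation vectors, and an initial weight vector for which the expected predictions of linear TD($\lambda$) with $\alpha=\kappa(1+\lambda)/L$ are unbounded.*

PROOF: Choose $M$ with $\kappa(2M-1)/M>2$. Let the chain pass deterministically through states $1,\ldots,M$ and stop with outcome $0$. Let $\mathbf x_t=((-1)^t,\eta e_t)\in\mathbb R^{1+M}$, where the $e_t$ are the unit basis vectors of $\mathbb R^M$. These vectors are linearly independent for $\eta>0$. The update is $w_{n+1}=(I-\alpha A)w_n$, and both $A$ and $\alpha$ depend continuously on $\eta$.

First let $\eta=0$, so that $L=M$. Take $u$ to be the first coordinate vector, form the $c_t$ from it as in Theorem 3, and put $y_t=(-1)^tc_t$. Then $Au=au$, where $a=\sum_ty_t$. The relation $c_t-\lambda c_{t+1}=\delta_t$ reads

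$$y_M=1,\qquad y_t+\lambda y_{t+1}=2\quad(t<M).$$

Backward induction gives $0\le y_t\le2$. Adding the equations gives $(1+\lambda)a=2M-1+\lambda y_1\ge2M-1$. Hence $\alpha a\ge\kappa(2M-1)/M>2$, and $I-\alpha A$ has an eigenvalue of modulus greater than one.

By continuity of eigenvalues, the same is true for small $\eta>0$, so $w_n$ is unbounded for some real $w_0$. Since $w_n-w_0$ lies in the span of the observation vectors, the predictions are unbounded as well. ∎
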